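# The Exact Exponent of Robust Memorization at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A network robustly memorizes a dataset if it returns the correct label on a whole ball around every sample. For $N$ samples in dimension $d$ and ReLU networks of width $k<d$, Egosi, Yehudai and Shamir placed the best guaranteed radius between $\sqrt{k/d}\,N^{-2/(k-6)}$ and $N^{-2/k}$, up to constants. We determine the exponent of $N$ for every $2\le k<d$. It is $2/(k-1)$ for odd $k$ and $2(k+1)/k^2$ for even $k$. We also prove bounds that are uniform in the dimension and match up to a universal constant and two neurons. These rest on a plank theorem in higher codimension, which gives better projections than random sampling with a union bound.

## 1 Introduction

A deep network of constant width can fit any finite dataset. This stops being true once the prediction must survive perturbations of the input. The first layer of a narrow network discards most directions, and it may identify a perturbation of one sample with a perturbation of another. How much robustness can a given width guarantee?

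Let $\rho(N,d,k)$ be the largest Euclidean radius that width $k$ guarantees for all datasets of $N$ points in $\mathbb R^d$ whose classes are at distance at least $1$. Put $n=\min\{d,N\}$. For $k<n$, the results of Egosi, Yehudai and Shamir [4] and of Kim, Moon and Yun [9] give

$$c\sqrt{k/d}\;N^{-2/(k-6)}\ \le\ \rho(N,d,k)\ \le\ C\min\left\{N^{-2/k},\ \sqrt{k/n}\right\},$$

where the left side requires $k\ge7$. When depth is unrestricted, combining Theorem 5.2 and Proposition E.5 of [4] replaces $k-6$ by $k-1$. Even then the exponents of $N$ differ at every width. At the logarithmic width $k=\lceil 4\log N/\log d\rceil$, the two sides can differ by nearly $\sqrt d$.

Our contributions are the following.

- **The exponent of $N$** (Theorem 4.2). For fixed $2\le k<d$, we prove $\rho=\Theta(N^{-\alpha_k})$, where
$$\alpha_k=\frac1k\left(2+\frac1{\lfloor k/2\rfloor}\right).$$
The impossibility result is new for every $k$, and the construction is new for even $k$. We also settle the case $k=d$ (Theorem 4.1).
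- **The role of the dimension** (Theorem 4.3). With $R_k=\sqrt{k/n}\,(n/N^2)^{1/k}$, we prove $cR_{k-1}\le\rho\le CR_{k+1}$ for $3\le k<n$. As a consequence, we find the minimal width up to a universal factor for all $N$, all $d$ and all radii (Corollary 4.4).
- **A nearly sharp robust Johnson–Lindenstrauss lemma** (Theorem 5.1). The largest radius that a linear map into $\mathbb R^k$ can always preserve is $R_k$, up to a factor $O((\log N)^{1/k})$. This gives the power of the dimension, which [4] left open.

| Width $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Achievable exponent from [4], any depth | 2 | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 |
| **True exponent $\alpha_k$** | **3/2** | **1** | **5/8** | **1/2** | **7/18** | **1/3** | **9/32** |
| Necessary exponent from [4] | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 |

## 2 Related Works

**Robust memorization.** The closest work is [4]. We take from it the model, the reduction to linear maps, and the idea of pairing a fine net of a small set with a coarse net of a large one. Kim, Moon and Yun [9] mainly study parameter counts. Their width bound is the term $\sqrt{k/n}$ above, and we reuse it in one case of Lemma C.1.

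**Narrow networks and topology.** Hanin and Sellke [7] proved that width $m+1$ is universal on $\mathbb R^m$. Ren and Lim [13] proved that width $m$ cannot separate linked manifolds in $\mathbb R^m$. Our Lemma C.2 is a form of their theorem. We turn it into a bound in terms of $N$ and show that this bound is optimal.

Our construction draws on four earlier ideas: ReLU layers as oblique projections onto half-spaces [14], splitting schemes for flows [3], diffeomorphisms followed by projections [8], and the Federer–Fleming deformation onto the skeleton of a grid [5].

**Plank theorems.** Ball's complex plank theorem [1] and its later proofs and extensions [12, 6] find a good linear functional by optimizing a potential. We follow this strategy with a different potential; see Section 5.2.

## 3 Preliminaries

**Notations.** We write $|x|$ for the Euclidean norm, and $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms. Balls are closed and logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Throughout, $N,d\ge2$ and

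$$n=\min\{d,N\},\qquad R_k=\sqrt{\frac kn}\left(\frac n{N^2}\right)^{1/k},\qquad \Lambda=\min\left\{n,\frac Nn,\log N\right\}.$$

**Neural Networks.** A network is a composition $T_L\circ[\cdot]_+\circ\dots\circ[\cdot]_+\circ T_1$ of affine maps and coordinatewise ReLUs. It has width $k$ if each hidden layer has at most $k$ neurons. Depth is unrestricted unless stated.

**Data Assumptions and Robustness.** A dataset is a finite set of pairs $(x_i,y_i)\in\mathbb R^d\times\{1,2,\dots\}$. It is *separated* if $|x_i-x_j|\ge1$ whenever $y_i\ne y_j$. A function *$\sigma$-robustly memorizes* it if the function equals $y_i$ on $B(x_i,\sigma)$ for every $i$. By scaling, our $\sigma$ is the ratio $\sigma/\delta$ of [4].

**Definition 3.1.** $\rho(N,d,k)$ is the supremum of the $\sigma$ for which every separated dataset of at most $N$ points in $\mathbb R^d$ is $\sigma$-robustly memorized by a network of width $k$. We define $\lambda(N,d,k)$ in the same way, allowing all functions $x\mapsto F(Ax)$ with $A\in\mathbb R^{k\times d}$ and $F$ arbitrary.

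Thus $\lambda$ is the threshold for keeping differently labeled balls disjoint under a linear map into $\mathbb R^k$. Such maps are, after rescaling, the *preserving* maps of [4]. Clearly $\rho\le\lambda\le1/2$.

Every dataset lies in a subspace of dimension $n$. Projecting onto this subspace, or restricting to it, shows that $\rho$ and $\lambda$ are unchanged when $d$ is replaced by $n$. The proofs therefore assume $d=n$.

## 4 Main Results

A network of width $1$ is monotone along lines, so it cannot fit three collinear points labeled $1,2,1$. The theorems below cover all other widths. They are proved in Appendix B.

### 4.1 Robust Memorization With Large Width

**Theorem 4.1.** If $k>n$, then $\rho(N,d,k)=1/2$. If $k=n$, then $\rho(N,d,k)\asymp N^{-1/\lfloor k/2\rfloor}$.

The first statement is known [4, Proposition E.5]. The second measures the cost of removing one neuron.

### 4.2 Robust Memorization With Small Width

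**Theorem 4.2.** For $2\le k<n$,

$$c\sqrt{\frac kn}\,N^{-\alpha_k}\ \le\ \rho(N,d,k)\ \le\ C\min\left\{1,\ \sqrt{\frac kn}\,n^{\alpha_k}\right\}N^{-\alpha_k}.$$

The upper bound holds already for datasets with two classes.

When the dimension grows with $N$, the next bounds can be stronger.

**Theorem 4.3.** For $3\le k<n$,

$$\frac{R_{k-1}}{140}\ \le\ \rho(N,d,k)\ \le\ C\Lambda^{1/k}R_k\ \le\ C'R_{k+1}.$$

The upper bounds also hold for $k=2$.

**Corollary 4.4.** Let $0<\sigma<1/2$. The least width that $\sigma$-robustly memorizes every separated dataset of at most $N$ points in $\mathbb R^d$ is

$$k^*\asymp\min\left\{n,\ 1+\frac{\log N}{\log\left(1+\frac{\log N}{\sigma^2n}\right)}\right\}.$$

The new half of the corollary is necessity. For example, when $N=d$ and $\sigma=d^{-1/2}$, the bounds of [4, 9] force only constant width, whereas $k^*\asymp\log d/\log\log d$.

**Remark 4.5 (Other norms).** An $l_p$ ball of radius $\sigma$, for $0<p\le\infty$, lies between the Euclidean balls of radii $\sigma$ and $\sigma d^{1/2-1/p}$. Our bounds therefore transfer to $l_p$ robustness with the same factors as in [4]. In particular, for fixed $d$ the exponent is $\alpha_k$ for every $p$.

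**Remark 4.6 (Depth).** The gain in the dimension is also available at the depth used in [4]. Their Theorem 4.2 memorizes data in $\mathbb R^m$, with radius a quarter of the separation, using width $m+6$ and depth $O(Nm\log m)$. Composing it with the map of Theorem 5.2 below gives radius $R_{k-6}/280$ at width $k$ and depth $O(Nk\log k)$, for $8\le k\le n+6$.

#### 4.2.1 The Remaining Gap

For $k<n$, Theorem 4.2 determines $\rho$ up to a universal constant when $k\ge\log n$. Theorem 4.3 does so when $k\ge\max\{3,\sqrt{\log N}\}$. Together they also give $\rho(N,d,3)\asymp1/N$, uniformly in $d\ge4$. For the other small widths, with $d$ growing, a factor of at most $Cn^{3/k}$ remains undetermined.

### 4.3 Proof Intuition

Keeping the classes disjoint in the first layer is not enough, because the later layers cannot undo a link. A chain of overlapping balls can contain a sphere, and two spheres whose dimensions sum to $k-1$ can link in $\mathbb R^k$. Forcing a link takes fewer samples than forcing an intersection. For odd $k$ the two spheres have equal dimension. For even $k$ they do not, and we balance their costs by shrinking one and taking many copies of the other. This explains the dependence on parity.

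For the construction at width $k=2a$, give each class its own randomly shifted grid in the first $2a-1$ coordinates. Push the class onto the $(a-1)$-dimensional skeleton of its grid. Two such skeletons are disjoint in $\mathbb R^{2a-1}$, so afterwards the last coordinate is no longer needed. This frees the one neuron required for universality. The grid must be about $N^{1/a}$ times coarser than the projected radius $r$. The chance that one class hits another while moving is then about $N^{2+1/a}r^k$, which gives $\alpha_k$.

## 5 Preserving Linear Maps

### 5.1 Conditions for Existence

**Theorem 5.1.** For $2\le k<n$,

$$\frac{R_k}{140}\ \le\ \lambda(N,d,k)\ \le\ C\Lambda^{1/k}R_k.$$

In particular, $\lambda\asymp R_k$ whenever $k\ge\log\log N$ or $d\ge N$. The positive half comes from the following statement.

**Theorem 5.2.** Let $2\le k\le n\le m$ be any integers, and let $v_1,\dots,v_m\in\mathbb R^n$ be unit vectors. There is $A\in\mathbb R^{k\times n}$ with $\|A\|=1$ and

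$$|Av_i|\ge\frac1{70}\sqrt{\frac kn}\left(\frac nm\right)^{1/k}\qquad\text{for all }i.$$

Both theorems are proved in Appendix D.

### 5.2 Comparison to Random Projections and Plank Theorems

The Johnson–Lindenstrauss argument requires the $m$ failure probabilities to sum to less than $1$, and yields $\sqrt{k/n}\,m^{-1/k}$. Theorem 5.2 in effect allows a sum $n$ times larger.

For $k=2$ the dimension cancels. The bound becomes $c/\sqrt m$, which also follows from Ball's theorem [1]. The proof in [6] uses a logarithmic potential, which is harmonic in the plane. We use a solution of Stein's equation for the Gaussian measure instead. It turns out to be superharmonic for every $k\ge2$.

## 6 Conclusion

In fixed dimension, the radius available to a narrow ReLU network decays as $N^{-\alpha_k}$. This is strictly faster than the rate $N^{-2/k}$ imposed by its first layer, and the difference comes from linking.

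Three questions remain. One is the joint dependence on $N$ and $d$ at the small widths of Section 4.2.1. Another is whether the factor $\Lambda^{1/k}$ can be removed, and whether Theorem 5.1 is equally sharp for two classes, since its hard dataset may use $N$ labels. The last is the depth needed to attain $\alpha_k$, which our construction does not bound.

# Appendix

## A Background Material

We use the following standard facts.

**(F1) Volumes.** The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$. Hence a ball of radius $h\sqrt j/2$ meets at most $7^j$ closed cells of the grid $h\mathbb Z^j$, since these cells lie in the concentric ball of three times the radius.

**(F2) Nets.** Let $0<\varepsilon\le1$. Any subset of the unit ball of a $j$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2/\varepsilon)^j\le(3/\varepsilon)^j$. Any subset of the sphere $S^j$ contains one of size at most $2(j+1)(3/\varepsilon)^j$. Both bounds follow by comparing volumes.

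**(F3) Gaussian matrices** [2]. A standard Gaussian $j\times l$ matrix with $j\le l$ has norm at most $5\sqrt l$ with probability at least $0.98$.

**(F4) Approximation.** Let $K\subset\mathbb R^m$ be compact. Every continuous real function on $K$ is a uniform limit of networks with one hidden layer [10], and also of networks of width $m+1$ [7, Propositions 2 and 3]. A function obtained from an affine function by repeatedly taking a maximum or minimum with another affine function is computed exactly on $K$ at width $m+1$ [7, Proposition 2].

**(F5) Linking.** Let $a\ge1$, $b\ge0$ and $a+b=k-1$. In $\mathbb R^k$, let $X$ be a round $a$-sphere and $D$ a compact convex set of dimension $b+1$, with relative boundary $\partial D$. Suppose that $X$ meets $D$ at exactly one point, transversally and in the relative interior. Then the linking number of $X$ and $\partial D$ is $\pm1$. In particular, the difference map $X\times\partial D\to\mathbb R^k\setminus\{0\}$ is not null-homotopic. For $b=0$, this says that the winding numbers of the circle around the two ends of $D$ differ by one.

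## B Proofs of the Main Results

These proofs assemble the results of Appendices C–E.

**Proof of Theorem 4.3.** By Lemma E.1, one extra neuron suffices after a preserving map. Hence

$$\lambda(N,d,k-1)\le\rho(N,d,k)\le\lambda(N,d,k).\tag{1}$$

Theorem 5.1 now gives the first two inequalities. For the last, $\Lambda\le\log N\le(k+1)N^{1/(k+1)}$, while $R_{k+1}/R_k\ge N^{1/(k(k+1))}$. ∎

**Proof of Theorem 4.2.** For odd $k$ we have $\alpha_k=2/(k-1)$, so the lower bound follows from Theorem 4.3. For even $k$ it is Proposition E.4. The upper bound is Proposition C.3(i), applied with $\nu=k+1$ and with $\nu=n$. ∎

**Proof of Theorem 4.1.** For $k>n$, apply Lemma E.1 to the balls of any radius $\sigma<1/2$. Now let $k=n$. The upper bound is Proposition C.3(ii). The lower bound is Proposition E.4 for even $k$, and follows from (1) and Theorem 5.1 for odd $k$. ∎

**Proof of Corollary 4.4.** Put $s=\sigma^2n$ and $\kappa=\log N/\log(1+\log N/s)$. With $x=(\log N)/\kappa$, we have $s=\kappa x/(e^x-1)$. Since $xe^{x/2}\le e^x-1\le xe^x$,

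$$\kappa N^{-1/\kappa}\le s\le\kappa N^{-1/(2\kappa)}.$$

For $2\le k<n$, Theorems 4.2 and 4.3, with $\alpha_k\le3/k$ and $\Lambda\le N/n$, give

$$ckN^{-6/k}\le n\rho(N,d,k)^2\le CkN^{-2/k}.$$

So such a width suffices if $k\ge C'\kappa$ and fails if $k\le c'\kappa$. Also $1\le k^*\le n+1$ by Theorem 4.1. Therefore $k^*\asymp\min\{n,1+\kappa\}$. ∎

## C Datasets That Cannot Be Memorized

### C.1 From Compact Sets to Datasets

Let $\mathcal F$ be either of the two function classes in Definition 3.1, with arbitrary input dimension. Both are closed under precomposition with affine maps. Every $f\in\mathcal F$ satisfies $f(x)=f(Px)$ for some orthogonal projection $P$ of rank at most $k$.

**Lemma C.1.** Let $0<\alpha\le3/k$. Suppose that for every $\eta\in(0,1]$ there are compact sets $X_0,Y_0\subset\mathbb R^k$ such that:

- each is covered by $C^k\eta^{-1/\alpha}$ balls of radius $\eta$;
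- for every $|v|\le1$, no member of $\mathcal F$ equals $1$ on $X_0+v$ and $2$ on $Y_0$.

Then for every integer $k<\nu\le n$, some separated two-class dataset of at most $N$ points cannot be memorized by $\mathcal F$ with radius $C'\sqrt{k/\nu}\,(\nu/N)^\alpha$.

**Proof.** *Step 1: all kernel directions.* Take a $1/2$-net of $S^k$ of size at most $5^{k+1}$. For each $e$ in the net, place in $\mathbb R^{k+1}$ an isometric copy of the pair $(X_0\times\{0\},\,Y_0\times\{1\})$ whose last axis points along $e$. Put the copies far apart and call the two unions $X$ and $Y$. They are at distance at least $1$.

No $f\in\mathcal F$ equals $1$ on $X$ and $2$ on $Y$. Indeed, $f$ is constant along some direction. In the coordinates of a suitable copy, this direction is $(v,1)$ with $|v|\le1$. The restriction of $f$ to height $1$ would then equal $1$ on $X_0+v$ and $2$ on $Y_0$.

*Step 2: discretization.* Use the grid of side $h=2\eta/\sqrt{k+1}$, whose cells have diameter $2\eta$. Let $X'$ and $Y'$ consist of all vertices of the cells that meet $X$ and $Y$, respectively. By (F1), $|X'|+|Y'|\le C_1^k\eta^{-1/\alpha}$ for a universal $C_1\ge1$. Choose

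$$\eta=(C_1^k\nu/N)^\alpha\le C_1^3(\nu/N)^\alpha.$$

Suppose first that $\eta\le1/8$. Then $X'$ and $Y'$ are at distance at least $1/2$ and have at most $N/\nu$ points in total. Take $q=\lfloor\nu/(k+1)\rfloor$ mutually orthogonal subspaces $E_1,\dots,E_q$ of dimension $k+1$. Place a copy of $(X',Y')$, labeled $1$ and $2$, in a translate of each, with the copies far apart.

*Step 3: rounding.* Suppose that $f\in\mathcal F$, with projection $P$, memorizes this dataset with radius $\sigma=\eta\sqrt{2k/\nu}$. Since $\|P\|_F^2\le k$, some $j$ satisfies

$$\|P|_{E_j}\|_F^2\le k/q\le2k(k+1)/\nu.$$

Let $x$ belong to the $j$-th copy of $X$ or $Y$. Round its coordinates independently and without bias to a vertex $x'$ of its cell, as in [11]. Then

$$\mathbb E|P(x-x')|^2\le\frac{h^2}4\|P|_{E_j}\|_F^2\le\sigma^2.$$

So for some such vertex, $f(x)=f(x'+P(x-x'))$ is the label of $x'$. This contradicts Step 1. Scaling the dataset by $2$ finishes this case.

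If $\eta>1/8$, the bound of [9] suffices. Give $0$ one label and $e_1,\dots,e_{\nu-1}$ the other. Some $i$ has $|Pe_i|^2\le k/(\nu-1)$, and $f(e_i)=f(Pe_i)$. Hence memorization fails at radius $\sqrt{2k/\nu}\le8\eta\sqrt{2k/\nu}$. ∎

### C.2 Linked Spheres

The next lemma is essentially due to Ren and Lim [13]. We include a short proof.

**Lemma C.2.** Let $k\ge2$. If a network of width $k$ on $\mathbb R^k$ equals $1$ on $X$ and $2$ on $Y$, then the difference map $X\times Y\to\mathbb R^k\setminus\{0\}$ is null-homotopic.

**Proof.** Pad every hidden layer to $k$ neurons. Let $u_l$ be the output of hidden layer $l$, with $u_0$ the identity, and let $W_l$ be the linear part of $T_l$. On $X\times Y$ put $G_l(x,x')=u_l(x)-u_l(x')$. Neither $G_l$ nor $W_{l+1}G_l$ vanishes, since the final outputs differ. We show by downward induction that every $G_l$ is null-homotopic.

Suppose $W_{l+1}$ has a kernel vector $v\ne0$, as the output layer does. Then $G_l$ avoids the line $\mathbb Rv$, so the straight-line homotopy from $G_l$ to $v$ avoids $0$.

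Otherwise $W_{l+1}$ is invertible. Each nonzero coordinate of $G_{l+1}$ has the same strict sign in $W_{l+1}G_l$, because the ReLU is monotone. So the straight-line homotopy between these two maps avoids $0$. Hence $W_{l+1}G_l$ is null-homotopic, and so is $G_l$. ∎

**Proposition C.3.** Let $k\ge2$. The following bounds hold already for two classes.

(i) If $k<\nu\le n$, then $\rho(N,d,k)\le C\sqrt{k/\nu}\,(\nu/N)^{\alpha_k}$.

(ii) If $k=n$, then $\rho(N,d,k)\le CN^{-1/\lfloor k/2\rfloor}$.

**Proof.** Put $a=\lfloor k/2\rfloor$ and $b=k-1-a\le a$. In $\mathbb R^k=\mathbb R^{a+1}\times\mathbb R^b$, define a sphere and a half-ball by

$$\Sigma_r=\{(u,0):|u|=r\},\qquad D=\{(se_1,w):s\ge0,\ s^2+|w|^2\le9\}.$$

Suppose $|v_1|<r\le1$ and $|v_2|\le1$. The ray $\{se_1:s\ge0\}$ leaves the ball $B(v_1,r)$ once, transversally, at some $0<s<2$. Thus $\Sigma_r+(v_1,v_2)$ and $D$ satisfy (F5). By Lemma C.2,

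$$\text{no network of width }k\text{ equals }1\text{ on }\Sigma_r+(v_1,v_2)\text{ and }2\text{ on }\partial D.\tag{2}$$

By (F2), for $\eta\le r$ the sets $\Sigma_r$ and $\partial D$ have $\eta$-nets of sizes at most $C^k(r/\eta)^a$ and $C^k\eta^{-b}$.

(i) Put $r=\eta^{(a-b)/(2a+1)}\in[\eta,1]$. Let $X_0=\Sigma_r$. Let $Y_0$ be the union of the sets $\partial D+(p,0)$, where $p$ ranges over an $r/2$-net of the unit ball of $\mathbb R^{a+1}$. For every $v=(v_1,v_2)$ with $|v|\le1$, some $p$ has $|v_1-p|<r$. So (2) gives the second hypothesis of Lemma C.1. The first holds because

$$(r/\eta)^a=r^{-a-1}\eta^{-b}=\eta^{-ak/(2a+1)}=\eta^{-1/\alpha_k}.$$

(ii) The sets $\Sigma_1$ and $\partial D$ are at distance $1$. For $\sigma\le1$, their $\sigma$-nets form a separated dataset of at most $(C/\sigma)^a$ points. By (2), it cannot be $\sigma$-robustly memorized. Take $\sigma=CN^{-1/a}$. If this exceeds $1$, the claim is trivial. ∎

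## D Proofs for Section 5

### D.1 Proof of Theorem 5.2

We minimize the sum of a penalty on $\|A\|$ and a potential that repels each $Av_i$ from the origin. Put

$$r=\tfrac14\sqrt{k/e}\,(n/m)^{1/k}.$$

On any Euclidean space, write $\mathcal L=\Delta-\langle x,\nabla\rangle$.

*The potential.* Choose a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,r]$ and $0$ on $[2r,\infty)$. Let $\beta=\mathbb E\psi(|g|)$ for a standard Gaussian $g\in\mathbb R^k$. By (F1),

$$\beta\le\big(2r\sqrt{e/k}\big)^k=2^{-k}n/m\le1/4.$$

With $w(s)=s^{k-1}e^{-s^2/2}$, define a radial function $\varphi$ on $\mathbb R^k$ by $\varphi(0)=0$ and

$$\varphi'(s)=-\frac1{w(s)}\int_0^s(\psi-\beta)w=-\frac1{w(s)}\int_s^\infty(\beta-\psi)w.$$

The two expressions agree by the definition of $\beta$. The first is odd and analytic near $0$, so $\varphi$ is smooth. The second tends to $0$ at infinity, so $\varphi$ is Lipschitz. At radius $s$,

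$$\mathcal L\varphi=(w\varphi')'/w=\beta-\psi(s),\qquad \Delta\varphi=\beta-\psi(s)+s\varphi'(s).$$

We claim that

$$\Delta\varphi\le0\ \text{ everywhere},\qquad\Delta\varphi\le-3/4\ \text{ on }B(0,r).\tag{3}$$

If $\psi(s)\ge\beta$, the first expression gives $\varphi'(s)\le0$, so $\Delta\varphi\le\beta-\psi(s)\le0$. This includes the claim on $B(0,r)$. If $\psi(s)<\beta$, the second expression gives

$$-s\varphi'(s)\ge(\beta-\psi(s))\frac s{w(s)}\int_s^\infty w\ge\beta-\psi(s).$$

Here we used $\int_s^\infty w\ge s^{k-2}e^{-s^2/2}$, which holds because $k\ge2$. This proves (3).

*The penalty.* Let $U$ be a $1/2$-net of $S^{k-1}$ with $|U|\le5^k$. For $A\in\mathbb R^{k\times n}$ put

$$S(A)=1+\sum_{u\in U}|A^\top u|^{2k},\qquad F=S^{1/k}.$$

Then $F\ge\|A\|^2/4$, and $\langle A,\nabla F\rangle=2(S-1)S^{1/k-1}\ge2F-2$.

For a unit vector $v\in\mathbb R^n$, let $\Delta_v$ be the sum of the second derivatives in the $k$ directions $e_lv^\top$. Direct differentiation gives

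$$\Delta|A^\top u|^{2k}=2k(2k+n-2)|A^\top u|^{2k-2},\qquad \Delta_v|A^\top u|^{2k}\le2k(2k-1)|A^\top u|^{2k-2}.$$

By concavity of $t\mapsto t^{1/k}$, each second directional derivative of $F$ is at most $\frac1kS^{1/k-1}$ times that of $S$. By Hölder's inequality, $S^{1/k-1}\sum_u|A^\top u|^{2k-2}\le|U|^{1/k}\le5$. Therefore

$$\Delta_vF\le20k,\qquad\mathcal LF\le30n+2-2F.\tag{4}$$

*The minimizer.* The smooth function

$$\Psi(A)=F(A)+40k\sum_{i=1}^m\varphi(Av_i)$$

tends to infinity with $\|A\|$. Let $A$ minimize it, so that its gradient vanishes and its Hessian is positive semidefinite at $A$.

If $|Av_j|\le r$ for some $j$, then (3) and (4) give

$$0\le\Delta_{v_j}\Psi=\Delta_{v_j}F+40k\sum_i\langle v_i,v_j\rangle^2(\Delta\varphi)(Av_i)\le20k-30k,$$

which is impossible. So $|Av_j|>r$ for all $j$.

Since $v_i$ is a unit vector, $\mathcal L[\varphi(Av_i)]=(\mathcal L\varphi)(Av_i)\le\beta$. Hence

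$$0\le\mathcal L\Psi\le30n+2-2F+40k\,2^{-k}n\le50n+2-2F.$$

It follows that $\|A\|^2\le4F\le104n$. Since $4\sqrt{104e}<70$, the matrix $A/\|A\|$ is as required. ∎

### D.2 Proof of Theorem 5.1

*Lower bound.* Apply Theorem 5.2 to the normalized differences of differently labeled points, repeating some so that $m=N^2$. The images of such points are at least $R_k/70$ apart. Since $\|A\|=1$, balls of radius less than $R_k/140$ around them have disjoint images.

*Upper bound with the factor $n^{1/k}$.* Let $X_0=B(0,\sqrt\eta)\subset\mathbb R^k$, and let $Y_0$ be a $\sqrt\eta$-net of the unit ball as in (F2). Each is covered by $3^k\eta^{-k/2}$ balls of radius $\eta$, and $X_0+v$ meets $Y_0$ whenever $|v|\le1$. Lemma C.1 with $\alpha=2/k$ and $\nu=n$ gives $\lambda\le Cn^{1/k}R_k$. If $n<6\log N$, then $n\le C\Lambda$ and we are done.

*Upper bound for $n\ge6\log N$.* Take independent standard Gaussian points $x_1,\dots,x_N\in\mathbb R^n$ with distinct labels. Note that $N\ge3$. By (F1),

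$$\Pr\big(|x_i-x_j|\le\sqrt n/2\big)\le(e/8)^{n/2}\le N^{-3}.$$

So by (F3), with probability at least $0.8$, all distances exceed $\sqrt n/2$ and the data matrix has norm at most $5\sqrt N$. On this event, every $U\in\mathbb R^{k\times n}$ with orthonormal rows satisfies $\sum_i|Ux_i|^2\le25kN$. Hence at least $N/2$ of the points $Ux_i$ lie in $B=B(0,8\sqrt k)$.

Put

$$M=\max\left\{\lceil N/2\rceil-1,\ \left\lfloor\frac{N^2}{64kn\log N}\right\rfloor\right\}.$$

By (F2), we can partition $B$ into at most $M$ Borel cells of diameter at most $48\sqrt k\,M^{-1/k}$. For fixed $U$, let $\mathcal E_U$ be the event that at least $N/2$ of the $Ux_i$ lie in $B$ and no two share a cell.

If $M<N/2$, this event is impossible. Otherwise, condition on the set of indices that land in $B$, and let its size be $q\ge N/2$. Their cells are independent and identically distributed. By Maclaurin's inequality, the probability that they are distinct is largest for the uniform distribution on $M$ cells. Thus

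$$\Pr(\mathcal E_U)\le\max_{q\ge \lceil N/2\rceil}e^{-q(q-1)/(2M)}\le e^{-N^2/(16M)}\le N^{-4kn}.$$

The matrices $U$ have an $N^{-2}$-net in operator norm of size at most $N^{3kn}$. So there is an outcome in the first event for which $\mathcal E_U$ fails throughout the net. For this outcome, every $U$ has a pair $i\ne j$ with

$$|U(x_i-x_j)|\le48\sqrt k\,M^{-1/k}+10N^{-3/2}\le58\sqrt k\,M^{-1/k},$$

where we used $M\le N^2$ and $k\ge2$.

Every linear map into $\mathbb R^k$ factors through some $U$, and $U$ maps balls onto balls of the same radius. Dividing by the separation $\sqrt n/2$, we get $\lambda\le58\sqrt{k/n}\,M^{-1/k}$. Finally,

$$M\ge\frac{N^2}{128kn\min\{N/n,\log N\}}$$

and $(128k)^{1/k}\le16$, which completes the proof. ∎

## E Lemmas Used for the Network Constructions

### E.1 One Spare Neuron

The following consequence of [7] is also used in [4, Proposition E.5].

**Lemma E.1.** Let $K_1,\dots,K_q\subset\mathbb R^m$ be pairwise disjoint compact sets, with $m\ge1$. Some network of width $m+1$ equals $y$ on $K_y$ for every $y$.

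**Proof.** By (F4), some such network is within $1/4$ of $y$ on each $K_y$. Define $\chi_1=1$ and

$$\chi_{j+1}(t)=\min\big\{j+1,\ \max\{\chi_j(t),\,2t-j-\tfrac12\}\big\}.$$

By induction, $\chi_j(t)=\min\{j,y\}$ whenever $|t-y|\le1/4$ for a positive integer $y$. Compose the network with $\chi_q$, which has width $2$ by (F4). ∎

### E.2 Removing a Coordinate

**Lemma E.2.** Let $H(x,z)=(g(x,z),z)$ be a smooth diffeomorphism of $\mathbb R^m\times\mathbb R$ that is the identity outside a compact set. For every compact $K$ and every $\varepsilon>0$, some network $\mathbb R^{m+1}\to\mathbb R^m$ of width $m+1$ is within $\varepsilon$ of $g$ on $K$.

**Proof.** We raise a horizontal floor through $K$. The floor collects the points it meets, and moves them so that $g$ stays nearly constant.

*Step 1: one move.* Let $\mu$ be an affine function whose linear part takes the value $1$ at a vector $v$. On any compact set, one hidden layer of width $m+1$ computes

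$$p\mapsto p+[-\mu(p)]_+v.$$

Indeed, complete $\mu$ to affine coordinates using $m$ functions that are constant along $v$ and positive on the compact set. In these coordinates the map is the ReLU.

Now fix a compact subset of $\{z\ge s\}$, a number $h'>0$, a vector $w\in\mathbb R^m$, and an affine function $\ell$ on $\mathbb R^m$ with linear part $\ell_0$. Apply the map above with

$$\mu(x,z)=z-s-\eta\ell(x),\qquad v=\big(w/\eta,\ 1+\ell_0(w)\big).$$

Every point that moves has height $s+O(\eta)$ both before and after the move. Choose $\eta>0$ so that these heights are below $s+h'$, and then replace $z$ by $\max\{z,s+h'\}$ using one more layer. The combined map is

$$(x,z)\mapsto\Big(x+w\big[\ell(x)-(z-s)/\eta\big]_+,\ \max\{z,s+h'\}\Big).\tag{5}$$

It fixes the points of the compact set with $z\ge s+h'$.

*Step 2: the sweep.* Choose $Z$ so that $K$ and the support of $H$ lie in $\{|z|<Z\}$. Put $\gamma=\sup|g(x,z)-x|$ and

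$$\Omega=\Big\{(x,z):|x|\le\max_{(x',z')\in K}|x'|+2\gamma+1,\ |z|\le Z\Big\}.$$

Let $V=-(D_xg)^{-1}\partial_zg$. Given $\xi>0$, use (F4) to choose

$$\widetilde V(x,z)=\sum_{i=1}^qw_i[\ell_i(x,z)]_+,$$

with each $\ell_i$ affine, such that $|\widetilde V-V|\le\xi$ on $\Omega$.

Divide $[-Z,Z]$ into intervals of length $h$, and perform one round for each, from the bottom up. The round for $[s,s+h]$ applies (5) $q$ times. The $i$-th application raises the floor by $h/q$ and uses $w=hw_i$ and $\ell=\ell_i(\cdot,s)$. On the current image of $K$, the round acts as follows:

- points with $z\ge s+h$ are fixed;
- a point $(x,z)\in\Omega$ with $s\le z<s+h$ goes to $(x+O(h),\,s+h)$;
- a point $(x,s)\in\Omega$ goes to $(x+h\widetilde V(x,s)+O(h^2),\,s+h)$.

Implied constants here and below depend on $g$, $\widetilde V$ and $\Omega$, but not on $h$.

Follow one point of $K$ for as long as it stays in $\Omega$. The first round that moves it changes $g$ by $O(h)$. Since $D_xg\,V+\partial_zg=0$, each later round changes $g$ by at most $h\xi\sup\|D_xg\|+O(h^2)$. The total change is at most

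$$2Z\xi\sup\|D_xg\|+O(h).$$

Choose $\xi$ and then $h$ so that this is less than $\min\{\varepsilon,1\}$. A point whose value of $g$ has changed by less than $1$ is still in $\Omega$, so by induction the estimate holds through all rounds.

At the end every point has height $Z$, where $g(x,Z)=x$. Output the first $m$ coordinates. ∎

### E.3 Pushing the Classes to Disjoint Skeletons

Let $k=2a$ and $m=k-1$, and let $\pi:\mathbb R^k\to\mathbb R^m$ delete the last coordinate. Consider finitely many cubes $Q_i=p_i+[-r,r]^k$ with labels $y_i$.

Fix $t>4r$ and a smooth nondecreasing $\zeta:\mathbb R\to\mathbb R$ with

$$\zeta(u+t)=\zeta(u)+t,\qquad\zeta=0\ \text{ on }[-t/2+r,\ t/2-r].$$

Then $|\zeta(u)-u|\le t$. Give each label $y$ a shift $s^y\in\mathbb R^m$. Let $\Phi_y:\mathbb R^k\to\mathbb R^k$ fix the last coordinate and act on the others by

$$\Phi_y(p)_l=s_l^y+\zeta(p_l-s_l^y).$$

Define the set of *cut coordinates* and the *track* of $Q_i$ by

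$$J_i=\big\{l\le m:\operatorname{dist}\big(p_{i,l}-s_l^{y_i},\ t(\mathbb Z+\tfrac12)\big)\le2r\big\},$$

$$\Gamma_i=\big\{(1-\theta)p+\theta\Phi_{y_i}(p):p\in Q_i,\ 0\le\theta\le1\big\}.$$

If $l\le m$ and $l\notin J_i$, then coordinate $l$ of $\Phi_{y_i}$ is constant on $Q_i$, with value in $s_l^{y_i}+t\mathbb Z$.

**Lemma E.3.** Suppose that:

(a) $|J_i|\le a-1$ for all $i$;

(b) $\Gamma_i$ is disjoint from $Q_j\cup\Phi_{y_j}(Q_j)$ whenever $y_i\ne y_j$;

(c) $s_l^y-s_l^{y'}\notin t\mathbb Z$ for all $l$ and all $y\ne y'$.

Then some network of width $k$ equals $y_i$ on $Q_i$ for every $i$.

**Proof.** Let $K_y$ be the union of the cubes labeled $y$, let $\Gamma^y$ be the union of their tracks, and put $F_y=\Phi_y(K_y)$. By (a), each point of $\pi F_y$ has at least $a$ coordinates $l$ with value in $s_l^y+t\mathbb Z$. Since $2a>m$, condition (c) makes the sets $\pi F_y$ pairwise disjoint.

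Choose $\varepsilon>0$ so that the closed $2\varepsilon$-neighborhoods of the sets $\pi F_y$ are disjoint. By (b), we may also assume that $\Gamma^y$ is at distance more than $\varepsilon$ from $K_{y'}\cup F_{y'}$ for all $y'\ne y$. Let $\omega_y$ be a smooth, compactly supported function that equals $1$ on $\Gamma^y$ and vanishes within distance $\varepsilon$ of all these sets $K_{y'}\cup F_{y'}$.

For $0\le\theta<1$, the map $\Phi_{y,\theta}=(1-\theta)\,\mathrm{id}+\theta\Phi_y$ is a diffeomorphism, because it acts coordinatewise with derivative at least $1-\theta$. Let $H_y$ be the flow, from time $0$ to a time $\theta_0<1$, of the time-dependent vector field

$$\omega_y\cdot\big((\Phi_y-\mathrm{id})\circ\Phi_{y,\theta}^{-1}\big).$$

This is a compactly supported diffeomorphism that preserves the last coordinate. By uniqueness of trajectories, it agrees with $\Phi_{y,\theta_0}$ on $K_y$. For $\theta_0$ near $1$, it therefore maps $K_y$ to within $\varepsilon$ of $F_y$. It fixes the $\varepsilon$-neighborhood of $K_{y'}\cup F_{y'}$ for every $y'\ne y$.

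Hence the composition $H$ of all the $H_y$ maps each $K_y$ to within $\varepsilon$ of $F_y$. By Lemma E.2, a network of width $k$ maps each $K_y$ to within $2\varepsilon$ of $\pi F_y$. Follow it with the network of Lemma E.1, which has width $m+1=k$. ∎

**Proposition E.4.** Let $k=2a\le n$. Then $\rho(N,d,k)\ge c\sqrt{k/n}\,N^{-\alpha_k}$. If $k=n$, then moreover $\rho(N,d,k)\ge cN^{-1/a}$.

**Proof.** Let $A$ be a standard Gaussian $k\times n$ matrix, and put $r=5\sigma\sqrt{n/k}$. By (F1), we can fix at most $7^k$ cubes of half-side $r$ that cover $B(0,r\sqrt k)$, each meeting this ball. For each data point $x$, translate these cubes by $Ax$ and give them the label of $x$. This produces at most $N'=7^kN$ cubes $Q_i$. By (F3), with probability at least $0.98$ they cover the images of the corresponding $\sigma$-balls.

Put $\tau=64(N')^{1/a}$ and $t=\tau r$. Choose the shifts uniformly in $[0,t)^m$, independently of each other and of $A$. Condition (c) holds almost surely.

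*Condition (a).* For fixed $i$, the events $l\in J_i$ are independent and have probability $4/\tau$. So (a) fails with probability at most

$$N'2^m(4/\tau)^a\le1/8.$$

We also record that $\mathbb E\,\tau^{|J_i|}\le5^k$.

*Condition (b).* Put $w_i=\Phi_{y_i}(p_i)-p_i$, so that $\|w_i\|_\infty\le t$. Let $D_i$ be the centered box with half-side $t$ in the coordinates of $J_i$ and $r$ in the others. Then $Q_i\subset p_i+D_i$ and $\Phi_{y_i}(Q_i)\subset p_i+w_i+D_i$. By convexity, $\Gamma_i\subset p_i+[0,w_i]+D_i$.

Fix $i,j$ with different labels. If (b) fails for this pair, then

$$p_j-p_i\in\{0,-w_j\}+[0,w_i]+D_i+D_j.\tag{6}$$

The segment $[0,w_i]$ is covered by at most $\tau$ translates of $[-r,r]^k$. So the set in (6) has volume at most $2\tau(6r)^k\tau^{|J_i|+|J_j|}$.

This set is determined by the residues of $\pi p_i-s^{y_i}$ and $\pi p_j-s^{y_j}$ modulo $t$. Given $A$, these residues are independent and uniform. They are therefore independent of $A$, and hence of $p_j-p_i$. Since the dataset is separated, $p_j-p_i$ is a Gaussian vector with density at most $1$. Thus (6) has probability at most $2\tau(150r)^k$.

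Summing over pairs, (b) fails with probability at most

$$128(N')^{2+1/a}(150r)^k\le128\big(150\cdot7^3\,rN^{\alpha_k}\big)^k.$$

This is at most $1/2$ when $\sigma\le c\sqrt{k/n}\,N^{-\alpha_k}$. All the required events then hold together with positive probability. Composing $A$ with the network of Lemma E.3 proves the first claim.

*The case $k=n$.* Take $A$ to be the identity and $r=\sigma/\sqrt k$, with $\tau$ and $t$ defined as before. The same calculation gives shifts that satisfy (a) and (c). Each track lies within distance

$$\sigma+2r\sqrt k+t\sqrt k=(3+\tau)\sigma$$

of its data point. So (b) holds whenever $(3+\tau)\sigma<1/2$. Since $\tau=64\cdot49\,N^{1/a}$, the second claim follows. ∎
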